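# The ν-Method beyond Its Qualification: Convergence Rates and Entropy Numbers

Claude

*Autonomous unpublished manuscript*

We determine the accuracy of Brakhage's ν-method for solutions whose smoothness exceeds the qualification of the method. The singular values of the operator are taken to be independent random perturbations, possibly exponentially small, of a prescribed sequence below 1 that decays at most exponentially. Almost surely, the worst-case error of the best iterate has the exact order of the saturation rate times a power of an entropy number. A similar formula holds for the discrepancy principle. For polynomial decay and known smoothness index, a rule that monitors only the residual attains the order of the best iterate. For a standard Green's function problem, the gain over the saturation rate lies between two powers of the logarithm for almost every step size.

## 1. INTRODUCTION

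This paper asks how accurate the best iterate of the ν-method is when the solution of $Kx=g$ is smoother than the method is designed for. For data with noise level $\varepsilon$ and $x\in\mathscr R((K^*K)^\mu)$, the method of Brakhage [3] achieves the error $O(\varepsilon^{2\mu/(2\mu+1)})$ if $\mu\le\nu$. For $\mu>\nu$ the standard bound remains $O(\varepsilon^{2\nu/(2\nu+1)})$, and the method is said to saturate, cf. [7, 10, 13]. For Tikhonov regularization no choice of the parameter can improve the corresponding rate; see Neubauer [15], and [12] for a general theory.

Hanke and Engl [11] showed that the ν-method propagates noise like iterated Tikhonov regularization of order ν. For the approximation errors they obtained only a one-sided comparison, because the residual polynomials oscillate. Their stopping rule smooths these oscillations by means of Christoffel functions. Their Example 6.1 shows that accuracy is lost in this way if $x$ is an eigenvector belonging to a zero of a residual polynomial. Later work on oscillating residual functions uses monotone envelopes [2], which likewise discard the zeros. We know of no published determination of what the oscillations are worth on a whole source set.

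We show in Section 4 that the answer is typically an entropy number. Let $d(M)$ be the smallest radius for which $M$ balls cover the image of the unit ball under $(K^*K)^{\mu-\nu}$. For the random spectra of Section 2, which lie below 1 and decay at most exponentially, the worst-case error of the best iterate almost surely has the exact order

$$\varepsilon^{2\nu/(2\nu+1)}\,d\big(\varepsilon^{-1/(2\nu+1)}\big)^{1/(2\nu+1)}.$$

The reason is that the phases of $M$ consecutive residual polynomials at the singular values cover a torus about as well as $M$ random points, much as in Shannon's random coding argument.

In Section 5 we obtain, for the same spectra, the exact order of the discrepancy principle. For $\nu=\frac12$, the case tested numerically in [11], the classical analysis gives no rate, whereas the true order is the covering radius of the source set by $1/\varepsilon$ balls. We also give a stopping rule that uses $\mu$ and attains the order of the best iterate when the decay is polynomial. Section 6 treats the model problem of [11], whose singular values are fixed up to a common factor. There the gain is at most a power of $|\log\varepsilon|$ for every step size, and at least a smaller power for almost every step size.

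## 2. PRELIMINARIES

Let $K$ be a compact operator between real Hilbert spaces, with $\|K\|\le1$, positive singular values $\sigma_1,\sigma_2,\dots$ (not necessarily ordered), and orthonormal vectors $v_j$ satisfying $K^*Kv_j=\sigma_j^2v_j$. We consider

$$Kx=g,\qquad x=(K^*K)^\mu w,\qquad \|w\|\le1,\qquad \|g^\varepsilon-g\|\le\varepsilon. \tag{2.1}$$

The letters $c,C$ denote positive constants that may depend on $K$ and on fixed parameters such as $\nu$ and $\mu$. We write $a\sim b$ for $ca\le b\le Ca$, and $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. All error bounds refer to sufficiently small $\varepsilon$. Every operator below has the following property:

$$\text{for some } C \text{ and all small } s>0,\ \text{the interval } [s,Cs] \text{ contains a singular value.} \tag{2.2}$$

Fix sequences with

$$1>s_1\ge s_2\ge\dots\to0,\qquad \inf_j s_{j+1}/s_j>0,\qquad e^{-Bj}\le\delta_j\le\tfrac12$$

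for some $B$. We say that $K$ has a *random spectrum* if the $\sigma_j$ are independent and uniformly distributed on $[(1-\delta_j)s_j,s_j]$. Then $\arcsin\sigma_j$ ranges over an interval $I_j$ with density at most $C/|I_j|$. After enlarging $B$ we have

$$\sigma_j\ge e^{-Bj},\qquad |I_j|\ge e^{-Bj}. \tag{2.3}$$

Constants in estimates of probabilities do not depend on the realization.

A nonincreasing function $d:[3,\infty)\to(0,1]$ will be called a *gauge* if

$$d(M)\ge e^{-C\sqrt{\log M}},\qquad d(M')\sim d(M)\ \text{ whenever }\ \log(M'/M)=O(\sqrt{\log M}). \tag{2.4}$$

Negative powers of $\log M$ are gauges, and so are positive powers of gauges. For $\kappa>0$ we put

$$N_\kappa=\big(d(\varepsilon^{-1/\kappa})/\varepsilon\big)^{1/\kappa},\qquad\text{so that}\qquad N_\kappa^{-\kappa}d(N_\kappa)\sim\varepsilon \tag{2.5}$$

by (2.4). Our main example is

$$d_\rho(M)=\max_{n\ge1}\Big(\frac{s_1^\rho\cdots s_n^\rho}{M}\Big)^{1/n},\qquad \rho>0. \tag{2.6}$$

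By a theorem of Gordon, König, and Schütt [9], $d_\rho(M)$ is, up to constant factors, the smallest radius of $M$ balls covering the image of the unit ball under $(K^*K)^{\rho/2}$. The proofs use only (2.6).

**LEMMA 2.1.** *The function $d_\rho$ is a gauge and tends to zero. Every maximizer in (2.6) satisfies $n\ge c\sqrt{\log M}$.*

*Proof.* The geometric means of $s_1^\rho,\dots,s_n^\rho$ decrease to zero. Hence the maximum exists, and $d_\rho$ decreases to zero. Taking $n=\lceil\sqrt{\log M}\rceil$ and using (2.3) gives the first part of (2.4). A maximizer satisfies $M^{-1/n}\ge d_\rho(M)$, whence $n\ge c\sqrt{\log M}$. For this $n$ and $M'\ge M$ we have $d_\rho(M')\ge(M/M')^{1/n}d_\rho(M)$, which gives the second part. ∎

## 3. THE ν-METHOD

For $\nu>0$ the iterates are $x_k^\varepsilon=u_k(K^*K)K^*g^\varepsilon$, where

$$u_k(\lambda)=\frac{1-p_k(\lambda)}{\lambda},\qquad p_k(\lambda)=\frac{P_k^{(2\nu-1/2,-1/2)}(1-2\lambda)}{P_k^{(2\nu-1/2,-1/2)}(1)}.$$

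We write $x_k$ for the iterates with exact data. Since $|p_k|\le1$ on $[0,1]$, Markov's inequality gives $|u_k|\le2k^2$. This yields the familiar estimates

$$\|x_k-x_k^\varepsilon\|\le2k\varepsilon,\qquad \big|\,\|g^\varepsilon-Kx_k^\varepsilon\|-\|g-Kx_k\|\,\big|\le\varepsilon. \tag{3.1}$$

We isolate the oscillating factor of $p_k$ by setting

$$q_k(\sigma)=c_\nu^{-1}(k\sigma)^{2\nu}p_k(\sigma^2),\qquad c_\nu=\Gamma(2\nu+\tfrac12)/\sqrt\pi,\qquad k\ge1 .$$

The function $p_k(\sin^2\theta)$ is the normalized ultraspherical polynomial of degree $2k$ and index $2\nu$ in $\cos\theta$. Therefore [16, Theorems 4.1 and 8.21.13] give, for $0<\theta\le\pi/2$,

$$|q_k(\sin\theta)|\le C,\qquad \big|q_k(\sin\theta)-\cos(2(k+\nu)\theta-\nu\pi)\big|\le\frac{C}{k\theta}. \tag{3.2}$$

For $\theta\le1/k$ both estimates follow from $|p_k|\le1$. With $\alpha_j=\frac2\pi\arcsin\sigma_j$ we thus have

$$q_k(\sigma_j)=\sin\pi\big((k+\nu)\alpha_j-\nu+\tfrac12\big)+O\big((k\sigma_j)^{-1}\big). \tag{3.3}$$

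The first lemma says that $q_k$ is rarely small.

**LEMMA 3.1.** *There is $C_0\ge2$ such that, for every interval $I\subset[C_0/k,\pi/2]$ with $|I|\ge1/k$ and every $u>0$, the set $\{\theta\in I:|q_k(\sin\theta)|\le u\}$ has measure at most $Cu|I|$.*

*Proof.* Put $y(\theta)=q_k(\sin\theta)$, let $y_0$ be the cosine in (3.2), and let $r=y-y_0$. By [16, Eq. (4.7.11)],

$$y''+\big(4(k+\nu)^2+2\nu(1-2\nu)\sin^{-2}\theta\big)y=0.$$

Together with (3.2) this gives $r''=O(k/\theta)$ for $\theta\ge1/k$. Taylor's formula on $[\theta-1/k,\theta]$ then gives $r'=O(1/\theta)$ for $\theta\ge2/k$. So $|r|\le\frac14$ and $|r'|\le k/2$ on $I$ if $C_0$ is large.

We may assume $u\le\frac14$. Then $|y|\le u$ implies $|y_0|\le\frac12$. The latter condition defines at most $Ck|I|$ subintervals of $I$. On each of them $|y'|\ge k$, so each contributes a measure of at most $2u/k$. ∎

The second lemma makes many of the values $q_k(\sigma_j)$ small simultaneously. It adapts the peak polynomial proofs of the localized Kronecker theorem, cf. Chen [4] and Gonek and Montgomery [8].

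**LEMMA 3.2.** *Let $M,L_1,\dots,L_n\in\mathbb N$. Suppose that*

$$\langle h_1\alpha_1+\dots+h_n\alpha_n\rangle\ge2/M\qquad\text{for all } 0\ne h\in\mathbb Z^n \text{ with } |h_j|\le L_j. \tag{3.4}$$

*Then there are weights $W_k\ge0$, $M<k\le2M$, with sum 1, such that*

$$\sum_kW_k\,q_k(\sigma_j)^2\le C\big(L_j^{-2}+(M\sigma_j)^{-2}\big),\qquad 1\le j\le n,$$

*where $C$ depends only on ν.*

*Proof.* Write $e(y)=e^{2\pi iy}$. The inequality of Montgomery and Vaughan [14] implies that, for frequencies $\xi_l$ that are $\delta$-separated modulo 1,

$$\Big|\sum_{M<k\le2M}\Big|\sum_la_le(k\xi_l)\Big|^2-M\sum_l|a_l|^2\Big|\le\delta^{-1}\sum_l|a_l|^2. \tag{3.5}$$

Let $y_{jk}=(k+\nu)\alpha_j-\nu+\frac12$ and

$$T_j(y)=\sum_{h=1}^{L_j}\sin\frac{\pi h}{L_j+1}\,e(hy),\qquad T(k)=\prod_{j=1}^nT_j(y_{jk}).$$

The coefficients of $T_j$ form the first eigenvector of the second difference matrix. Hence multiplication by $1-e(y)$ multiplies their Euclidean norm by $2\sin(\pi/(2L_j+2))$.

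By (3.4), we may apply (3.5) with $\delta=2/M$ both to $T(k)$ and to $(1-e(y_{jk}))T(k)$. Taking $W_k$ proportional to $|T(k)|^2$ we obtain

$$\sum_kW_k\sin^2\pi y_{jk}\le3\sin^2\frac{\pi}{2L_j+2}.$$

Now use (3.3). ∎

## 4. THE OPTIMAL ERROR

We study the optimal error of [11, Sect. 6], taken over the source set:

$$E_{\rm opt}(\varepsilon)=\sup_{w,\,g^\varepsilon}\ \inf_{k\ge0}\|x-x_k^\varepsilon\|,$$

with $w$ and $g^\varepsilon$ as in (2.1). Put

$$b_k^\rho(w)=\|(K^*K)^{\nu+\rho/2}p_k(K^*K)w\|.$$

This equals $\|x-x_k\|$ for $\rho=2\mu-2\nu$, and $\|g-Kx_k\|$ for $\rho=2\mu-2\nu+1$. For $k\ge1$,

$$b_k^\rho(w)=c_\nu k^{-2\nu}\Big(\sum_j\sigma_j^{2\rho}q_k(\sigma_j)^2(w,v_j)^2\Big)^{1/2}. \tag{4.1}$$

Let $V_M$ be the span of the $v_j$ with $\sigma_j\ge M^{-1/2}$. We call a gauge $d$ an *upper gauge for* $\rho$ if, for all large $M=2^m$,

$$\min_{M<k\le2M}b_k^\rho(w)\le CM^{-2\nu}d(M)\qquad\text{for every } \|w\|\le1. \tag{4.2}$$

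We call it a *lower gauge for* $\rho$ if, for all large $M=2^m$,

$$\min_{0\le k\le M}b_k^\rho(w)\ge cM^{-2\nu}d(M)\qquad\text{for some } w\in V_M,\ \|w\|=1. \tag{4.3}$$

The following choice of noise is that of [11, Example 6.1].

**LEMMA 4.1.** *Assume (2.2). For large $M$ and $x\in V_M$ there are data with $\|g^\varepsilon-g\|=\varepsilon$ and $\|x-x_k^\varepsilon\|\ge cM\varepsilon$ for all $k\ge M$.*

*Proof.* By (3.2) there is $A$ such that $|p_k(\sigma^2)|\le\frac12$ whenever $k\sigma\ge A$. Choose $\sigma_j\in[A/M,CA/M]$ and $g^\varepsilon=g+\varepsilon Kv_j/\sigma_j$. For large $M$ we have $v_j\perp V_M$, and hence, for $k\ge M$,

$$(x_k^\varepsilon-x,v_j)=\big(1-p_k(\sigma_j^2)\big)\varepsilon/\sigma_j\ge cM\varepsilon.\qquad∎$$

**PROPOSITION 4.2.** *Assume (2.2) and $\mu>\nu$. If $d$ is an upper gauge for $2\mu-2\nu$, then $E_{\rm opt}(\varepsilon)\le C\varepsilon N_{2\nu+1}$. If it is a lower gauge, then $E_{\rm opt}(\varepsilon)\ge c\varepsilon N_{2\nu+1}$.*

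*Proof.* Write $N=N_{2\nu+1}$. For the upper bound take $M=2^m\in[N,2N)$. By (4.2), (3.1), and (2.5), some iterate has error at most $CM^{-2\nu}d(M)+4M\varepsilon\le CN\varepsilon$.

For the lower bound take $M=2^m\in(\eta N/2,\eta N]$ and $w$ from (4.3). If the constant $\eta$ is small, then (2.5) and the monotonicity of $d$ give $\|x-x_k\|\ge3M\varepsilon$ for $k\le M$. By (3.1), these iterates have error at least $M\varepsilon$ for all admissible data. Lemma 4.1 covers $k\ge M$. ∎

We can now prove the main result.

**THEOREM 4.3.** *Let $K$ have a random spectrum, and fix $\nu,\rho>0$. Almost surely, $d_\rho$ is both an upper and a lower gauge for $\rho$. Consequently, for fixed $\mu>\nu$, almost surely*

$$E_{\rm opt}(\varepsilon)\sim\varepsilon^{2\nu/(2\nu+1)}\;d_{2\mu-2\nu}\big(\varepsilon^{-1/(2\nu+1)}\big)^{1/(2\nu+1)},\qquad\varepsilon\to0. \tag{4.4}$$

*Proof.* Write $d=d_\rho$ and $\varphi_j=s_j^\rho$, and let $M=2^m$ be large.

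We begin with (4.2). Put $r=3e^Bd(M/m^2)$, so that $r\sim d(M)$. Let $n$ be the number of indices with $\varphi_j>r$, and let $L_j=\lfloor\varphi_j/r\rfloor$ for $j\le n$. By (2.6),

$$\prod_{j\le n}(2L_j+1)\le(3/r)^n\varphi_1\cdots\varphi_n\le Me^{-Bn}/m^2. \tag{4.5}$$

Consider one vector $h$ in (3.4), choose $j$ with $h_j\ne0$, and condition on the other singular values. The inequality in (3.4) fails on a set of $\alpha_j\in[0,1]$ of measure $4/M$, and the density of $\alpha_j$ is at most $Ce^{Bn}$. Summing over $h$ with (4.5), we see that (3.4) fails with probability at most $C/m^2$. By the Borel–Cantelli lemma, it almost surely holds for all large $m$.

Moreover, (4.5) and (2.3) give $L_j\le M\sigma_j$. Thus Lemma 3.2 yields

$$\sum_kW_k\,\sigma_j^{2\rho}q_k(\sigma_j)^2\le Cr^2$$

for $j\le n$. The same bound holds for $j>n$, because $\varphi_j\le r$ and $|q_k|\le C$. Multiplying by $(w,v_j)^2$ and summing over $j$, we obtain (4.2) from (4.1).

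Next we prove (4.3). Lemma 3.1 and (2.3) show that

$$\mathbb P\big(|q_k(\sigma_j)|\le u\big)\le C_1u\qquad\text{for } u>0,\ k\ge C_0e^{Bj}. \tag{4.6}$$

Integration gives $\mathbb E\exp(-q_k(\sigma_j)^2/u^2)\le C_1u$ in the same range.

Let $R=Mm^2$, let $n_*$ be a maximizer for $d(R)$, and now put

$$n=\min\Big\{n_*,\Big\lfloor\frac{\log M}{4B}\Big\rfloor\Big\},\qquad r=\Big(\frac{\varphi_1\cdots\varphi_n}{R}\Big)^{1/n},\qquad w=\frac{v_1+\dots+v_n}{\sqrt n}.$$

Then $w\in V_M$, and $n\to\infty$ by Lemma 2.1. We also have $r\ge cd(M)$. Indeed, if $n=n_*$, then $r=d(R)\sim d(M)$. Otherwise $R^{-1/n}\ge c$, while the geometric mean of $\varphi_1,\dots,\varphi_n$ is at least that of $\varphi_1,\dots,\varphi_{n_*}$, and hence at least $d(R)$.

For $k\ge\sqrt M$, estimate (4.6) applies to all $j\le n$. With $\eta=1/(eC_1)$, the exponential Chebyshev inequality and independence give

$$\mathbb P\Big(\sum_{j\le n}\varphi_j^2q_k(\sigma_j)^2\le n\eta^2r^2\Big)\le e^n\prod_{j\le n}\frac{C_1\eta r}{\varphi_j}=\frac1{Mm^2}.$$

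We sum over $k$ and use the Borel–Cantelli lemma again. Since $\sigma_j\ge s_j/2$, it follows that almost surely, for all large $m$,

$$b_k^\rho(w)\ge cM^{-2\nu}d(M),\qquad \sqrt M\le k\le M.$$

For the smaller indices fix an integer $J>1/\nu$. By (4.6), the probabilities of the events $\max_{j\le J}|q_k(\sigma_j)|\le k^{-\nu}$ are summable in $k$. Also, almost surely no $q_k(\sigma_1)$ vanishes. Thus almost surely $\max_{j\le J}|q_k(\sigma_j)|\ge ck^{-\nu}$ for all $k\ge1$. For large $M$ this gives

$$b_k^\rho(w)\ge cn^{-1/2}k^{-3\nu}\ge M^{-2\nu},\qquad 1\le k<\sqrt M.$$

Finally, $b_0^\rho(w)\ge cn^{-1/2}\ge M^{-2\nu}$. This proves (4.3), and Proposition 4.2 gives (4.4). ∎

If $s_j\sim j^{-a}$, then $d_\rho(M)\sim(\log M)^{-a\rho}$, and (4.4) becomes

$$E_{\rm opt}(\varepsilon)\sim\varepsilon^{2\nu/(2\nu+1)}\,|\log\varepsilon|^{-2a(\mu-\nu)/(2\nu+1)}. \tag{4.7}$$

If $s_j\sim e^{-aj}$, then $d_\rho(M)\sim\exp(-\sqrt{2a\rho\log M})$, and

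$$E_{\rm opt}(\varepsilon)\sim\varepsilon^{2\nu/(2\nu+1)}\exp\Big(-2\sqrt{a(\mu-\nu)|\log\varepsilon|/(2\nu+1)^3}\Big).$$

In both cases every increase of $\mu$ improves the order, although the power of $\varepsilon$ stays the same. Neither inequality in (4.4) extends to all operators.

**EXAMPLE 4.4.** Suppose that (2.2) holds and $\sigma_1=1$. Then $|q_k(\sigma_1)|\to1$ by (3.3), and no $p_k(1)$ vanishes. Hence $d\equiv1$ is a lower gauge, and there is no gain. For our question, the customary normalization $\|K\|=1$ is therefore a restriction.

On the other hand, let $\nu=\frac12$ and $\sigma_j=\sin(\pi/3^j)$. Here $q_k(\sin\theta)$ is a multiple of $\sin(2k+1)\theta$. For $2k+1=3^n$ it vanishes at the first $n$ singular values, so $\|x-x_k\|\le\sigma_{n+1}^{2\mu}\le k^{-2\mu}$. By (3.1), $E_{\rm opt}(\varepsilon)=O(\varepsilon^{2\mu/(2\mu+1)})$ for every $\mu>0$.

## 5. TWO STOPPING RULES

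The rule of Hanke and Engl does not realize the gain in (4.4). For $w=v_1$, the argument leading to [11, Eq. (6.2)] shows that it performs at least $c\varepsilon^{-1/(2\nu+1)}$ steps. By Lemma 4.1, its worst-case error is at least $c\varepsilon^{2\nu/(2\nu+1)}$.

The unsmoothed residual, however, does respond to the oscillations. The discrepancy principle stops at the first $k$ with $\|g^\varepsilon-Kx_k^\varepsilon\|\le\tau\varepsilon$, where $\tau>1$. Let $E_{\rm dis}(\varepsilon)$ be its worst-case error under (2.1).

**THEOREM 5.1.** *Assume (2.2), $\mu>0$, and $\rho=2\mu-2\nu+1>0$. An upper gauge for $\rho$ gives $E_{\rm dis}(\varepsilon)\le C\varepsilon N_{2\nu}$, and a lower gauge gives $E_{\rm dis}(\varepsilon)\ge c\varepsilon N_{2\nu}$. In particular, for a random spectrum, almost surely*

$$E_{\rm dis}(\varepsilon)\sim\varepsilon^{1-1/(2\nu)}\,d_\rho\big(\varepsilon^{-1/(2\nu)}\big)^{1/(2\nu)}. \tag{5.1}$$

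*Proof.* Write $N=N_{2\nu}$ and take $M=2^m\in[\Lambda N,2\Lambda N)$. If the constant $\Lambda$ is large, (4.2) and (2.5) provide $k\le2M$ with $\|g-Kx_k\|\le(\tau-1)\varepsilon$. By (3.1) the iteration stops after at most $2M$ steps. At the stopping index $\|g-Kx_k\|\le(\tau+1)\varepsilon$, so the interpolation inequality gives

$$\|x-x_k^\varepsilon\|\le C\varepsilon^{2\mu/(2\mu+1)}+4M\varepsilon.$$

The first term is $o(\varepsilon N)$, by (2.4) and $2\mu+1>2\nu$.

For the lower bound take $M=2^m\in(\eta N/2,\eta N]$ and $w$ from (4.3). If $\eta$ is small, then $\|g-Kx_k\|>(\tau+1)\varepsilon$ for all $k\le M$. The stopping index therefore exceeds $M$ for all admissible data, and Lemma 4.1 applies. Theorem 4.3 now gives (5.1). ∎

For $\nu=\frac12$, formula (5.1) reads $E_{\rm dis}(\varepsilon)\sim d_{2\mu}(1/\varepsilon)$, the covering radius mentioned in the introduction. If $s_j\sim j^{-a}$, this is of order $|\log\varepsilon|^{-2a\mu}$.

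To reach (4.7), we compare the residual with a threshold that grows with $k$, in the spirit of the generalized discrepancy principles for Tikhonov regularization [6]. No singular values are needed.

**ALGORITHM 5.2.** Given $\mu>\nu$, put $\vartheta=(2\mu-2\nu)/(2\mu-2\nu+1)$. Stop at the first $k\ge1$ for which

$$\Big(k^{2\nu}\big(\|g^\varepsilon-Kx_k^\varepsilon\|+\varepsilon\big)\Big)^\vartheta\le k^{2\nu+1}\varepsilon. \tag{5.2}$$

**THEOREM 5.3.** *Let $\mu>\nu$, and let $d$ be an upper gauge for $2\mu-2\nu+1$. Under (2.1), Algorithm 5.2 terminates with*

$$\|x-x_k^\varepsilon\|\le C\varepsilon^{2\nu/(2\nu+1)}\,d\big(\varepsilon^{-1/(2\nu+1)}\big)^{\vartheta/(2\nu+1)}.$$

*For a random spectrum with $s_j\sim j^{-a}$, it almost surely attains the order (4.7).*

*Proof.* Let $\rho=2\mu-2\nu$. Hölder's inequality in (4.1), together with $|q_k|\le C$, gives

$$b_k^\rho(w)\le Ck^{-2\nu}\big(k^{2\nu}b_k^{\rho+1}(w)\big)^\vartheta.$$

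By (3.1), every index satisfying (5.2) thus has $\|x-x_k^\varepsilon\|\le Ck\varepsilon$.

Define $N=N_{2\nu+1}$ with the gauge $d^\vartheta$, and take $M=2^m\in[\Lambda N,2\Lambda N)$. By (4.2) and (3.1), some $k\in(M,2M]$ satisfies

$$k^{2\nu}\big(\|g^\varepsilon-Kx_k^\varepsilon\|+\varepsilon\big)\le Cd(M)+2(2M)^{2\nu}\varepsilon.$$

For fixed $\Lambda$ the last term is $O(\varepsilon^{1/(2\nu+1)})=o(d(M))$. By (2.5), the left-hand side of (5.2) is then at most $C\Lambda^{-2\nu-1}M^{2\nu+1}\varepsilon$. So for large $\Lambda$ the algorithm stops within $2M$ steps, with error $O(\varepsilon N)$.

If $s_j\sim j^{-a}$, then $d_{\rho+1}^\vartheta\sim d_\rho$, and the last claim follows from Theorem 4.3. ∎

## 6. A MODEL PROBLEM

The test operator of [11, Sect. 6] is $\pi^2$ times the Green's operator of $-d^2/ds^2$ on $[0,1]$ with Dirichlet conditions. Its singular values are $j^{-2}$. Running the method with step size $t^2$ amounts to multiplying the equation by $t$. We therefore consider

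$$\sigma_j=t/j^2,\qquad 0<t\le1.$$

The phases $\alpha_j$ now depend on a single parameter, and independence is no longer available. We use analyticity in $j$ for the lower bound and analyticity in $t$ for the upper bound.

**THEOREM 6.1.** *Let $\sigma_j=t/j^2$ and $\nu,\rho>0$.*

(a) *For every $t\in(0,1]$, the function $(\log M)^{-4\rho-2}$ is a lower gauge for $\rho$.*

(b) *For almost every $t\in(0,1)$ and every $0<\gamma<4\rho/3$, the function $(\log M)^{-\gamma}$ is an upper gauge for $\rho$.*

*In particular, if $\rho=2\mu-2\nu$, then*

$$c\,|\log\varepsilon|^{-(4\rho+2)/(2\nu+1)}\le\frac{E_{\rm opt}(\varepsilon)}{\varepsilon^{2\nu/(2\nu+1)}}\le C\,|\log\varepsilon|^{-\gamma/(2\nu+1)}. \tag{6.1}$$

*The left inequality holds for every $t$, and the right one for almost every $t$.*

The proof rests on two lemmas. In both we bound a sum with restricted integer coefficients from below through its first nonzero term, as is done for polynomials by Borwein, Erdélyi, and Kós [1]. The first lemma also uses the pigeonhole argument from the Prouhet–Tarry–Escott problem, and a sampling estimate like that of Coppersmith and Rivlin [5].

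**LEMMA 6.2.** *Fix $t\in(0,1]$. For all large real $N$ and all real $\beta$,*

$$\sum_{j\le C\log^2N}\langle N\alpha_j+\beta\rangle\ge c.$$

*Proof.* The function $\alpha(z)=\frac2\pi\arcsin(t/z^2)$ is analytic for $|z|>1$, with $|\alpha(z)|\le|z|^{-2}$ and $\alpha(j)=\alpha_j$. We construct a signed sum $\psi$ of its translates and show that $N\psi(j)$, on its way from large to small values, must take a value away from the integers.

Let $r=\lceil3\log_2N\rceil$ and $D=2r^2$. To each subset $S$ of $\{1,\dots,D\}$ assign the vector

$$\Big(\sum_{l\in S}(l/D)^p\Big)_{0\le p<r}\in[0,D]^r.$$

This cube is covered by at most $(DN^2+1)^r<2^D$ cubes of side $N^{-2}$. Subtracting two subsets whose vectors lie in the same small cube, we find $h_l\in\{0,\pm1\}$, not all zero, with $|\sum_lh_l(l/D)^p|\le N^{-2}$ for $0\le p<r$. In particular $\sum_lh_l=0$.

For $y\ge4D$, Cauchy's estimate gives $\alpha(y+l)=\sum_pa_p(y)(l/D)^p$ with $|a_p(y)|\le2^{-p}$. Hence

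$$\Big|\sum_lh_l\alpha(y+l)\Big|\le2N^{-2}+2D\,2^{-r}\le3N^{-2}.$$

After shifting the index we have a function

$$\psi(z)=\sum_{l=0}^Dh_l\alpha(z+l),\qquad h_0=\pm1,\qquad N|\psi(y)|\le3/N\quad\text{for } y\ge5D. \tag{6.2}$$

We next show that $\psi$ cannot become small too early. Every point of $\Omega=\{\zeta^2:\operatorname{Re}\zeta>1\}$ has distance greater than 1 from $(-\infty,0]$. So $\psi$ is analytic in $\Omega$, and $|\psi(z)|\le\sum_l|z+l|^{-2}\le C_1$ there, with an absolute constant $C_1$. At $z_0=6/5$, the convexity of $\arcsin$ gives

$$\sum_{l\ge1}\alpha(z_0+l)\le\alpha(z_0)\sum_{l\ge1}\frac{z_0^2}{(z_0+l)^2}\le\frac{z_0^2}{z_0+1/2}\,\alpha(z_0)<0.9\,\alpha(z_0).$$

Thus $|\psi(z_0)|\ge c$.

For $J\ge4$ let $A_J=\sup_{y\ge J}N|\psi(y)|$. The harmonic measure of $[J,\infty)$ in $\Omega\setminus[J,\infty)$ is

$$\omega(z)=\frac2\pi\operatorname{Re}\arcsin\xi,\qquad\xi=\frac{\sqrt z-1}{\sqrt J-1},$$

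and the two-constants theorem gives

$$N|\psi(z)|\le A_J^{\omega(z)}(C_1N)^{1-\omega(z)}. \tag{6.3}$$

Since $\omega(z_0)\ge c/\sqrt J$, we get $A_J\ge Ne^{-C\sqrt J}$. Therefore $A_{J_1}\ge1$ for $J_1=\lceil\kappa\log^2N\rceil$, if the constant $\kappa>0$ is small.

Now we claim that there is $C_2\ge1$ such that

$$A_J\le C_2\sup_{j>J,\ j\in\mathbb N}N|\psi(j)|\qquad\text{whenever } J\ge J_1 \text{ and } A_J\ge1/N. \tag{6.4}$$

The identity $|\xi+1|-|\xi-1|=2\sin(\pi\omega/2)$ shows that

$$(1-\omega)^2\le1-\sin(\pi\omega/2)\le\operatorname{dist}(\xi,[1,\infty)).$$

Let $m$ be a fixed positive integer, let $y\ge J$, and let $|z-y|\le3m$. For large $N$ this disc lies in $\Omega$, and $1-\omega(z)\le\sqrt{6m/J}$. By (6.3), $N|\psi(z)|\le A_Je^{C\sqrt m}$, with $C$ independent of $m$.

Interpolate $N\psi$ at the $m$ integers in $(y,y+m]$. By Hermite's formula on the circle $|z-y|=3m$, the error at $y$ is at most $2^{-m}e^{C\sqrt m}A_J$. Fix $m$ so that this is at most $A_J/2$. The value of the interpolant at $y$ is bounded by a constant times the largest interpolated value. Taking the supremum over $y$ proves (6.4).

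Put $\eta=1/(2C_2)$. By (6.4) with $J=J_1$, some integer $j>J_1$ has $N|\psi(j)|>\eta$. By (6.2) there is a largest such integer $J$, and $J<5D$. Applying (6.4) to this $J$ gives $\eta<N|\psi(J)|\le\frac12$. Since $\sum_lh_l=0$,

$$\eta<\langle N\psi(J)\rangle=\Big\langle\sum_lh_l(N\alpha_{J+l}+\beta)\Big\rangle\le\sum_{j\le6D}\langle N\alpha_j+\beta\rangle.\qquad∎$$

**LEMMA 6.3.** *Let $p\in\mathbb N$. For almost every $t\in(0,1)$ and all large $n$,*

$$\langle h_1\alpha_1+\dots+h_n\alpha_n\rangle\ge\exp(-n^{3/2}\log^6n)\qquad\text{for all } 0\ne h\in\mathbb Z^n,\ |h_j|\le n^p.$$

*Proof.* Given such an $h$ and an integer $h_0$ with $|h_0|\le n^{p+1}$, put

$$F(z)=\frac1{2n^{p+1}}\Big(\frac2\pi\sum_{j=1}^nh_j\arcsin\frac z{j^2}-h_0\Big).$$

This function is analytic and bounded by 1 in the unit disc.

Let $l\ge1$ be the first index with $h_l\ne0$, and let $r=\lceil\sqrt n\log^2n\rceil$. Let $Q(\lambda)$ be the Chebyshev polynomial of degree $r$ evaluated at $2(l+1)^4\lambda-1$. Then $|Q(j^{-4})|\le1$ for $j>l$, while for large $n$

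$$Q(l^{-4})\ge\tfrac12(1+4/\sqrt n)^r\ge n^{p+2}.$$

Therefore $|\sum_{j=1}^nh_jj^{-2}Q(j^{-4})|\ge1$. The moduli of the coefficients of $Q$ add up to at most $e^{Cr\log n}$. Hence

$$\Big|\sum_{j=1}^nh_jj^{-4m-2}\Big|\ge e^{-Cr\log n}\qquad\text{for some } 0\le m\le r.$$

The coefficient of $z^{2m+1}$ in $\arcsin z$ is at least $(2m+1)^{-2}$. So Cauchy's estimate provides a point $z_0$ with

$$|z_0|=\tfrac12,\qquad|F(z_0)|\ge e^{-D},\qquad D=C\sqrt n\log^3n.$$

Fix $\frac12<t_0<R<1$. Write $F=HG$, where $H$ is the Blaschke product for the unit disc formed with the zeros of $F$ in $|z|\le R$. Then $|G|\le1$. At $z_0$ each factor of $H$ has modulus bounded by a constant less than 1, so there are at most $CD$ factors. Harnack's inequality for $-\log|G|$ in $|z|<R$ gives $|G|\ge e^{-CD}$ on $[0,t_0]$.

Let $\delta=\exp(-n\log^2n)$. At points $t\in[0,t_0]$ whose distance from the zeros of $H$ is at least $\delta$, we obtain

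$$|F(t)|\ge e^{-CD}(\delta/2)^{CD}\ge\exp(-n^{3/2}\log^6n).$$

The excluded set has measure at most $CD\delta$, and there are at most $e^{Cn\log n}$ pairs $(h,h_0)$. The total measure is summable in $n$. The Borel–Cantelli lemma, with $t_0\to1$, completes the proof. ∎

*Proof of Theorem 6.1.* (a) Apply Lemma 6.2 with $N=k+\nu$ and $\beta=\frac12-\nu$. The remainders in (3.3), summed over $j\le C\log^2N$, tend to zero. Hence $\sum_{j\le C\log^2N}|q_k(\sigma_j)|\ge c$ for large $k$. Each of the finitely many other $q_k$ has only finitely many zeros. With $n=\lceil C\log^2(2M)\rceil$ and $M$ large, we conclude that

$$\sum_{j\le n}|q_k(\sigma_j)|\ge c,\qquad1\le k\le M.$$

Take $w=n^{-1/2}(v_1+\dots+v_n)\in V_M$. By (4.1) and the Cauchy–Schwarz inequality, $b_k^\rho(w)\ge ck^{-2\nu}n^{-2\rho-1}$ for these $k$. Also $b_0^\rho(w)\ge cn^{-1/2}$. This gives (4.3).

(b) Choose an integer $p\ge2\rho$, and put $n=\lfloor(\log M)^{\gamma/(2\rho)}\rfloor$ and $L_j=n^p$. Since $\gamma/(2\rho)<\frac23$, Lemma 6.3 gives (3.4) for large $M$. By Lemma 3.2,

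$$\sum_kW_k\,\sigma_j^{2\rho}q_k(\sigma_j)^2\le Cn^{-4\rho}$$

for $j\le n$. For $j>n$ this holds because $\sigma_j\le n^{-2}$. Now (4.1) gives (4.2). Finally, (6.1) follows from Proposition 4.2. ∎

By Theorem 5.3, Algorithm 5.2 achieves the upper bound in (6.1) for almost every $t$. For $\nu=\frac12$ and $\mu>0$, Theorem 5.1 gives

$$c\,|\log\varepsilon|^{-8\mu-2}\le E_{\rm dis}(\varepsilon)\le C\,|\log\varepsilon|^{-\gamma},\qquad0<\gamma<8\mu/3,$$

where again the lower bound holds for every $t$ and the upper bound for almost every $t$. Thus no step size in $(0,1]$ gives the discrepancy principle a worst-case Hölder rate on this problem, however large $\mu$ is. This is consistent with the late termination reported in [11, Table 1].

We have not determined the exact power of the logarithm for the model problem. Theorem 4.3 suggests the gauge $(\log M)^{-2\rho}$ for almost every $t$, whereas Theorem 6.1 only confines the exponent between $4\rho/3$ and $4\rho+2$.
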